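# A Short Proof of a Corrected Efficiency Theorem for Cross-Silo Federated Learning: A Deviation Perspective

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the mechanism of Tang and Wong for cross-silo federated learning (FL), organizations propose numbers of training rounds, and the server implements their average. The main theorem on this mechanism asserts that every Nash equilibrium maximizes the social welfare. In this paper, we show that the assertion is false as printed, because the proposals are confined to a bounded interval. Once arbitrary real proposals are allowed, we prove it by summing one chain of two inequalities. This proof condenses a classical argument on Lindahl allocations, covers every profile that the original proof treats, and assumes only that costs are nondecreasing in processing capacity. For bounded proposals and concave payoffs, the same chain shows that an equilibrium is efficient if the proposals are all interior or all equal. Finally, for the original parametric model with positive coefficients and at least three organizations, we determine all equilibrium numbers of rounds under bounded proposals. Every such instance has an inefficient equilibrium.**

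***Index Terms*—Federated learning, Nash implementation, public goods, Lindahl allocation, social efficiency.**

## I. Introduction

### A. Background and Motivation

Cross-silo federated learning (FL) lets several organizations train one model without pooling their data. Each organization pays for its own computation, while all of them benefit from the result. Tang and Wong [1] treated this as a public goods problem. In their mechanism, the number of training rounds is the average of the organizations' proposals, and the monetary transfers are set by a cyclic price rule. Their main result [1, Theorem 1] states that every Nash equilibrium (NE) maximizes the social welfare over all vectors of processing capacities.

The proof in [1] has three stages. First, a lemma characterizes the NEs. Second, the nonconvex welfare problem is replaced by a concave problem in one variable. Third, the Karush-Kuhn-Tucker (KKT) conditions of that problem are matched with those of the individual organizations. The first stage has a gap. It needs each organization to be able to move the average to any feasible value, which bounded proposals do not permit.

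Mechanisms of this kind go back to Hurwicz [2] and Walker [3]. Walker showed that if each agent can select any quantity at a price it cannot influence, then the NEs yield Lindahl allocations. Such allocations are Pareto optimal by the first welfare theorem for public goods; see Foley [4]. Sharma and Teneketzis [5] gave a Nash implementation for local public goods, and Alkarmi *et al.* [6] recently applied that framework to FL. Zhang *et al.* [7] used the same averaging and price rules as [1] for wireless power transfer, with real-valued proposals. On the other hand, Renault and Trannoy [8] studied averaging with bounded votes and no transfers, where voters are driven to the endpoints. Tang *et al.* [9] later developed a blockchain-based framework. Our statements concern only the game in [1].

### B. Solution and Contributions

The shortest earlier route to efficiency that we know of is the classical one. It passes from an NE to a Lindahl allocation [3], then to Pareto optimality [4], and then to welfare maximization. In the present model, one must also reduce the choice of capacities to the choice of a number of rounds.

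We instead compare an NE directly with an arbitrary capacity vector. The two underlying ideas, deviating to a target quantity and adding inequalities so that prices cancel, belong to [3], [4]. The saving over that route is modest: its intermediate statements and the separate reduction are no longer needed. Relative to [1], we also dispense with the equilibrium lemma, derivatives, convexity, and multipliers. Our contributions are as follows:

- *Short Proof:* With real proposals and costs nondecreasing in capacity, every NE is efficient (Theorem 1). This is the conclusion of [1, Theorem 1] with the message set corrected and with weaker assumptions on the payoffs.
- *Bounded Proposals:* With the original message set, monotone costs, and concave payoffs, an NE is efficient if its proposals are all interior or all equal (Theorem 2).
- *Necessity of a Correction:* In the parametric model of [1] with positive coefficients and at least three organizations, the equilibrium numbers of rounds under bounded proposals fill a nondegenerate interval (Theorem 3). Hence, the statement as printed cannot be proven.

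Section II recalls the model. Sections III and IV treat real and bounded proposals, respectively. Section V gives a numerical counterexample, and Section VI concludes. The proofs are in the Appendix and use no result from the cited works. We write $\mathbb{R}_+=[0,\infty)$.

## II. System Model

We use the model of [1] with abbreviated notation. The set of organizations is $\mathcal N=\{0,\ldots,N-1\}$ with $N\ge 3$, and indices are taken modulo $N$.

### A. FL Model

In each round, organization $n$ executes $a_n>0$ CPU cycles and spends $t_n>0$ seconds on communication. (In [1], $a_n=S_nD_nK$ and $t_n=T_n^{\rm UL}+T_n^{\rm DL}$.) With processing capacity $f_n$, it needs $a_n/f_n+t_n$ seconds per round. A round ends when the slowest organization finishes. Thus, within a training time $T>0$, a capacity vector $\boldsymbol f\in\mathbb R_+^N$ yields

$$r(\boldsymbol f)=\min_{n\in\mathcal N}\frac{Tf_n}{a_n+t_nf_n}\tag{1}$$

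rounds, treated as a real number. This number lies in $[0,\bar r)$, where $\bar r=\min_n T/t_n$. We call the values in $[0,\bar r)$ *feasible*.

The $n$th fraction in (1) is increasing in $f_n$, with inverse

$$\varphi_n(s)=\frac{a_ns}{T-t_ns}.\tag{2}$$

Let $\boldsymbol\varphi=(\varphi_n,n\in\mathcal N)$. For feasible $s$ and $\boldsymbol g\in\mathbb R_+^N$, it follows that

$$r(\boldsymbol\varphi(s))=s\quad\text{and}\quad\varphi_n(r(\boldsymbol g))\le g_n,\ n\in\mathcal N.\tag{3}$$

### B. Payoff of the Organizations

*1) General Payoffs:* With $s$ rounds, capacity $f_n$, and monetary transfer $m_n$, organization $n$ has payoff $U_n(s)-C_n(f_n,s)+m_n$. The utility $U_n$ and the cost $C_n$ are real-valued for $f_n\ge0$ and feasible $s$. Let

$$w_n(s)=U_n(s)-C_n(\varphi_n(s),s).$$

We refer to two assumptions, of which Theorem 1 needs only the first:

- **A1** Each $C_n(f_n,s)$ is nondecreasing in $f_n$.
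- **A2** Each $w_n$ is concave on $[0,\bar r)$.

*2) Parametric Model:* The functions used in [1] are

$$U_n(s)=u_n\left(\frac{\epsilon_0}{\epsilon_1}-\frac{\epsilon_0}{\epsilon_1+Ks}\right),\tag{4}$$

$$C_n(f_n,s)=c_n^{\rm comm}s+c_n^{\rm invt}f_n+c_n^{\rm comp}a_nf_n^2s.\tag{5}$$

By the *parametric model*, we mean (4) and (5) with all coefficients positive. It clearly satisfies A1.

On $[0,\bar r)$, the function $\varphi_n(s)$ is a power series in $s$ with nonnegative coefficients. The same is true of $C_n(\varphi_n(s),s)$, whose $s^2$ coefficient is positive. Since $U_n$ is concave, $w_n$ is differentiable and strictly concave, so A2 holds. Both A1 and A2 persist if (4) is replaced by any concave utility, which covers the other precision functions permitted in [1].

### C. Problem Formulation

The social welfare maximization problem is

$$\underset{\boldsymbol f\in\mathbb R_+^N}{\text{maximize}}\quad W(\boldsymbol f)\triangleq\sum_{n\in\mathcal N}\big(U_n(r(\boldsymbol f))-C_n(f_n,r(\boldsymbol f))\big).\tag{6}$$

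## III. Efficiency with Real Proposals

We first state the mechanism for a general message set $\Gamma$. We then give the corrected theorem.

### A. Incentive Mechanism

**Mechanism 1** (Tang and Wong [1])**.** *Organization $n$ sends a proposal $\gamma_n\in\Gamma$ and a price $\pi_n\in\mathbb R$. The server sets*

$$\tilde r(\boldsymbol\gamma)=\frac1N\sum_{n\in\mathcal N}\gamma_n,\qquad \boldsymbol f(\boldsymbol\gamma)=\boldsymbol\varphi(\tilde r(\boldsymbol\gamma)),\qquad m_n=\zeta_n\tilde r(\boldsymbol\gamma),\tag{7}$$

*where $\zeta_n=\pi_{n+1}-\pi_{n+2}$.*

In [1], $\Gamma=[0,\bar r]$. Our correction is to take $\Gamma=\mathbb R$, as in [3], [7]. The rate $\zeta_n$ does not depend on $\pi_n$. Moreover, the budget is always balanced, because

$$\sum_{n\in\mathcal N}\zeta_n=0.\tag{8}$$

An infeasible average cannot be implemented. This issue already arises in [1], where the average $\bar r$ requires infinite capacity. We assign payoff $-\infty$ to every organization in that event.

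### B. Analysis of the Equilibria

*1) Game of the Organizations:* Mechanism 1 induces the following game.

**Game 1** (Message Game on $\Gamma$)**.**

- *Players: the organizations in $\mathcal N$.*
- *Strategies: $(\gamma_n,\pi_n)\in\Gamma\times\mathbb R$.*
- *Payoffs: $v_n(\tilde r(\boldsymbol\gamma))$ if $\tilde r(\boldsymbol\gamma)$ is feasible and $-\infty$ otherwise, where*

$$v_n(s)=w_n(s)+\zeta_ns.\tag{9}$$

**Definition 1** (Efficient NE)**.** *A profile $(\boldsymbol\gamma,\boldsymbol\pi)$ is an NE if no organization can raise its payoff by changing only its own strategy. An NE is efficient if $\boldsymbol f(\boldsymbol\gamma)$ solves problem (6).*

For either message set, every NE has a feasible average. Indeed, from an infeasible average, any organization can restore feasibility by changing its own proposal.

*2) Nash Equilibrium and Properties:* Our main result is as follows.

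**Theorem 1** (Efficiency)**.** *Under A1, every NE of Game 1 with $\Gamma=\mathbb R$ is efficient.*

Appendix A contains the proof. Intuitively, each organization could obtain the number of rounds of any competing capacity vector on its own, at no greater cost than that vector imposes on it. None chooses to do so, and the transfers cancel in the sum.

Theorem 1 includes everything established by the KKT argument of [1]. That argument starts from [1, Eq. (14)], which says that $\tilde r(\boldsymbol\gamma)$ maximizes each $v_n$ over the whole range of rounds. Every profile with this property is an NE for $\Gamma=\mathbb R$. In the parametric model, such profiles exist (see Appendix C).

**Proposition 1** (Individual Rationality)**.** *If $\Gamma=\mathbb R$ and $U_n(0)=C_n(0,0)=0$, then organization $n$ has a nonnegative payoff at every NE.*

This is because the organization can move the average to zero and receive $v_n(0)=0$.

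## IV. Efficiency with Bounded Proposals

We now return to the message set of [1]. We first identify equilibria that remain efficient, and then describe all equilibrium numbers of rounds.

### A. Efficient Equilibria

**Theorem 2** (Efficiency under Bounded Proposals)**.** *Assume A1 and A2, and let $(\boldsymbol\gamma,\boldsymbol\pi)$ be an NE of Game 1 with $\Gamma=[0,\bar r]$. If $\boldsymbol g\in\mathbb R_+^N$ satisfies $W(\boldsymbol g)>W(\boldsymbol f(\boldsymbol\gamma))$, then one of the following holds:*

- *(a) $r(\boldsymbol g)>\tilde r(\boldsymbol\gamma)$, and some organization proposes $\bar r$;*
- *(b) $r(\boldsymbol g)<\tilde r(\boldsymbol\gamma)$, and some organization proposes $0$.*

*In particular, the NE is efficient if all proposals lie in $(0,\bar r)$, or if all proposals are equal.*

Appendix B contains the proof. Intuitively, an NE can be inefficient only if some organization has no room to move its proposal toward the better outcome. The distributed algorithm of [1] is designed to reach equilibria with equal proposals, and Theorem 2 confirms that those are efficient.

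### B. Inefficient Equilibria

Consider the parametric model, and let $w=\sum_nw_n$. This function is strictly concave and continuous. It tends to $-\infty$ as $s\uparrow\bar r$, since the utilities are bounded and some $\varphi_n(s)$ diverges. Hence, it has a unique maximizer $r^*\in[0,\bar r)$.

By (3) and A1, we have $W(\boldsymbol\varphi(s))=w(s)$ and $W(\boldsymbol g)\le w(r(\boldsymbol g))$. Thus, an NE is efficient exactly when $\tilde r(\boldsymbol\gamma)=r^*$.

**Theorem 3** (Equilibrium Outcomes)**.** *In the parametric model with $N\ge3$ and $\Gamma=[0,\bar r]$, the set of values of $\tilde r(\boldsymbol\gamma)$ over all NEs is*

$$\left[\min\left\{r^*,\frac{\bar r}{N}\right\},\ \max\left\{r^*,\frac{(N-1)\bar r}{N}\right\}\right].\tag{10}$$

*Consequently, every instance has an inefficient NE.*

Appendix C contains the proof. The inefficient equilibria rely on the endpoint behavior known from average voting [8]. Here, the prices can also be chosen freely, which produces a whole interval of outcomes.

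## V. Numerical Example

The following counterexample can be checked by hand. Take $N=3$, $T=3$, and $u_n=4$, and set all other parameters in (1), (4), and (5) to $1$. Then $\bar r=3$, and

$$w_n(s)=\frac{4s}{1+s}-s-\frac{s}{3-s}-\frac{s^3}{(3-s)^2},\qquad w_n(1)=\frac14,\qquad w_n'(1)=-\frac74.$$

Let $\Gamma=[0,3]$, $\boldsymbol\gamma=(3,0,0)$, and $\boldsymbol\pi=(1,2,0)$. The average is $1$, and $\boldsymbol\zeta=(2,-1,-1)$.

- Organization $0$ can reach only averages in $[0,1]$, and $v_0'(1)=1/4>0$.
- Organizations $1$ and $2$ can reach only averages in $[1,2]$, and $v_1'(1)=v_2'(1)=-11/4<0$.

By concavity, this profile is an NE. No deviation reaches an infeasible average, so our convention for such averages plays no role.

The welfare at this NE is $3/4$. However, the capacities $\boldsymbol g=(1/5,1/5,1/5)$ give $r(\boldsymbol g)=1/2$ and $W(\boldsymbol g)=46/25$. In addition, organizations $1$ and $2$ each have payoff $-3/4$. The example therefore refutes Theorem 1, Proposition 1, and the "only if" part of Lemma 1 of [1] as printed. With real proposals, organization $1$ would propose $-3$ and raise its payoff to zero.

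## VI. Conclusion

We proved the efficiency of the mechanism of [1], with real proposals and monotone costs, by one deviation and one summation. For the original bounded proposals, we showed that interior and unanimous equilibria are efficient when payoffs are also concave. In the parametric model with $N\ge 3$, we determined all equilibrium numbers of rounds and found that inefficient equilibria always exist. One direction for further study is to determine which of these equilibria can be reached by natural learning dynamics.

## Appendix

### A. Proof for Theorem 1

Let $(\boldsymbol\gamma,\boldsymbol\pi)$ be an NE, with $x=\tilde r(\boldsymbol\gamma)$ and $\boldsymbol f=\boldsymbol\varphi(x)$. Take any $\boldsymbol g\in\mathbb R_+^N$, and let $s=r(\boldsymbol g)$. By proposing $\gamma_n+N(s-x)$, organization $n$ obtains $s$ rounds at the same rate $\zeta_n$. This deviation is not profitable, and $\varphi_n(s)\le g_n$ by (3). Hence, by A1,

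$$\begin{aligned}U_n(x)-C_n(f_n,x)+\zeta_nx&\ge U_n(s)-C_n(\varphi_n(s),s)+\zeta_ns\\&\ge U_n(s)-C_n(g_n,s)+\zeta_ns.\end{aligned}\tag{11}$$

Sum over $n$. Since $\sum_n\zeta_n=0$ and $r(\boldsymbol f)=x$, we obtain $W(\boldsymbol f)\ge W(\boldsymbol g)$. ∎

### B. Proof for Theorem 2

Let $x=\tilde r(\boldsymbol\gamma)$ and $s=r(\boldsymbol g)$, and suppose that neither (a) nor (b) holds. Then, for a sufficiently small $\theta\in(0,1]$, the proposal $\gamma_n+N\theta(s-x)$ lies in $[0,\bar r]$ for every $n$. The NE condition and A2 give

$$v_n(x)\ge v_n\big((1-\theta)x+\theta s\big)\ge(1-\theta)v_n(x)+\theta v_n(s).$$

Thus, $v_n(x)\ge v_n(s)$, which is the first inequality in (11). The remainder of Appendix A gives $W(\boldsymbol f(\boldsymbol\gamma))\ge W(\boldsymbol g)$, a contradiction.

If all proposals lie in $(0,\bar r)$, then neither (a) nor (b) is possible. If all proposals are equal, then they equal $x<\bar r$, which excludes (a). Case (b) would require $s<x=0$, which is also impossible. ∎

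### C. Proof for Theorem 3

The interval (10) consists exactly of the points $x$ of the following three types:

- (i) $x=r^*$;
- (ii) $\bar r/N\le x<r^*$;
- (iii) $r^*<x\le(N-1)\bar r/N$.

First, let an NE have average $x\ne r^*$, and apply Theorem 2 with $\boldsymbol g=\boldsymbol\varphi(r^*)$. If $x<r^*$, then some proposal equals $\bar r$, so $x\ge\bar r/N$. If $x>r^*$, then some proposal equals $0$, so $x\le(N-1)\bar r/N$. Hence, $x$ is of type (ii) or (iii).

Conversely, let $x$ be of one of the three types. Choose the rates

$$\zeta_n=-w_n'(x)\ \text{ for } n\ne0,\qquad \zeta_0=\sum_{n\ne0}w_n'(x).$$

To realize them, set $\pi_1=0$ and $\pi_{n+2}=\pi_{n+1}-\zeta_n$ for $n=0,\ldots,N-2$. The remaining equation $\zeta_{N-1}=\pi_0-\pi_1$ holds because the rates sum to zero.

No organization can alter its own rate, so only changes of proposal matter. For $n\ne0$, we have $v_n'(x)=0$. Thus, $x$ maximizes the concave function $v_n$, and organization $n$ has no profitable deviation. For organization $0$, we have $v_0'(x)=w'(x)$, so

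$$v_0(s)\le v_0(x)+w'(x)(s-x),\quad s\in[0,\bar r).$$

It remains to choose proposals in $[0,\bar r]$ with average $x$ such that $w'(x)(s-x)\le0$ for every feasible $s$ that organization $0$ can reach.

- For type (i), let all proposals equal $x$. The inequality holds for every feasible $s$, because $x$ maximizes $w$. This profile is therefore an NE for $\Gamma=\mathbb R$ as well.
- For type (ii), let $\gamma_0=\bar r$ and $\gamma_n=(Nx-\bar r)/(N-1)$ for $n\ne0$. Here $w'(x)>0$, and organization $0$ can reach only $s\le x$.
- For type (iii), let $\gamma_0=0$ and $\gamma_n=Nx/(N-1)$ for $n\ne0$. Here $w'(x)<0$, and organization $0$ can reach only $s\ge x$.

In each case, the bounds on $x$ place all proposals in $[0,\bar r]$, so the profile is an NE. Finally, since $N\ge3$, the interval (10) contains the distinct points $\bar r/N$ and $(N-1)\bar r/N$. At least one of them differs from $r^*$. ∎

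## References

[1] M. Tang and V. W. S. Wong, "An incentive mechanism for cross-silo federated learning: A public goods perspective," in *Proc. IEEE INFOCOM*, 2021.

[2] L. Hurwicz, "Outcome functions yielding Walrasian and Lindahl allocations at Nash equilibrium points," *Review of Economic Studies*, vol. 46, pp. 217–225, 1979.

[3] M. Walker, "A simple incentive compatible scheme for attaining Lindahl allocations," *Econometrica*, vol. 49, no. 1, pp. 65–71, 1981.

[4] D. K. Foley, "Lindahl's solution and the core of an economy with public goods," *Econometrica*, vol. 38, no. 1, pp. 66–72, 1970.

[5] S. Sharma and D. Teneketzis, "Local public good provisioning in networks: A Nash implementation mechanism," *arXiv preprint arXiv:1208.0400*, Aug. 2012.

[6] L. Alkarmi, P.-Y. Chen, and M. Liu, "Understanding federated learning through the lens of mechanism design: The role of data heterogeneity," *arXiv preprint arXiv:2608.00364*, Aug. 2026.

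[7] M. Zhang, J. Huang, and R. Zhang, "Wireless power transfer with information asymmetry: A public goods perspective," *IEEE Trans. Mobile Comput.*, vol. 20, no. 1, pp. 276–291, Jan. 2021.

[8] R. Renault and A. Trannoy, "Protecting minorities through the average voting rule," *Journal of Public Economic Theory*, vol. 7, no. 2, pp. 169–199, 2005.

[9] M. Tang, F. Peng, and V. W. S. Wong, "A blockchain-empowered incentive mechanism for cross-silo federated learning," *IEEE Trans. Mobile Comput.*, 2024.
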